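# When transport meets a saddle: Branching of Optimal Transport on Fine Meshes of Negatively Curved Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian entropic map of Haviv et al. has a finite-sample guarantee on smooth manifolds and has been proposed for triangulated surfaces. We show that, for the exact polyhedral distance and straight-line retraction, the guarantee does not extend to meshes of negatively curved surfaces, however fine. On a fixed mesh with compactly supported densities, the estimator is consistent exactly on the mass whose shortest paths avoid saddle vertices. For any two distinct bounded densities on a compact convex region of negative curvature, the remaining mass stays bounded away from zero along every second-order accurate sequence of meshes. For continuous positive densities and a $C^1$ diffeomorphic optimal map, we give an explicit bound for all meshes whose metrics converge locally uniformly. In curvature at most $-1$ and without shear, asymptotically at most a fraction $\operatorname{sech}(\ell/2)$ of the mass travelling a distance $\ell$ avoids the saddles. Explicit meshes of the hyperbolic plane show that this is sharp.

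## 1 Introduction

Flow matching between distributions on a manifold needs a transport map between each source and its target. Haviv et al. [8] estimate this map in three steps: lift the target samples to a tangent space, average them with entropic weights, and retract with the exponential map. On a convex region of a smooth manifold, under regularity assumptions, their bound on the squared error decays polynomially in the sample size. They also propose the construction for triangulated surfaces, without a guarantee. We ask whether one can be proved there.

The difficulty comes from *saddle vertices*, where the total angle exceeds $2\pi$. Shortest paths branch at such a vertex, so an initial velocity no longer determines a destination. One might expect this to affect a vanishing fraction of the mass, since the angle excess of each vertex tends to zero under refinement and the optimal plans converge to the smooth one.

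We show that in negative curvature the fraction does not vanish. For two narrow bands placed symmetrically at distance 2 in the hyperbolic plane, about 35% of the mass or more passes through a saddle on every sufficiently fine mesh.

**Contributions.** **(i)** On a fixed mesh, we show that the estimator fails exactly on the branching mass (Theorem 3.1). **(ii)** For second-order meshes in negative curvature, we bound this mass below by a multiple of the squared mean displacement. The source density must be bounded, but the optimal map needs no regularity (Theorem 3.3). **(iii)** For regular optimal maps, we prove an explicit bound that is independent of the mesh (Theorem 3.6) and is attained for a family of hyperbolic transports (Theorem 4.1). For long transports in this family, nearly all of the McCann midpoint lies on a set of zero area (Proposition 4.2).

## 2 Background and Related Work

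### 2.1 Optimal Transport on a Mesh

A *mesh* $S$ is a complete connected surface without boundary, glued from a locally finite family of Euclidean triangles. Let $d$ be its intrinsic distance and $c=d^2/2$. A vertex $p$ of total angle $2\pi+\kappa_p$ is a *cone point* if $\kappa_p\ne0$ and a *saddle* if $\kappa_p>0$. Write $V$ for the set of cone points.

Shortest paths are straight off $V$. They can pass through $p\in V$ only if $p$ is a saddle and the angles on both sides are at least $\pi$ [13]. Given the exit direction, the possible entry directions therefore form an arc of length $\kappa_p$.

Let $\mu,\nu$ be probability measures with densities $\rho_0,\rho_1$ and compact supports $X,Y$. Fix optimal Kantorovich potentials, extended to $S$ by
$$\varphi(x)=\min_{y\in Y}\{c(x,y)-\psi(y)\},\qquad \psi(y)=\min_{x\in X}\{c(x,y)-\varphi(x)\}.$$
The minimizers in the first formula form the set $\Gamma(x)$ of *partners* of $x$. Every optimal plan pairs points with partners. A *trajectory* is a constant-speed shortest path from a point to a partner, parametrized by $[0,1]$.

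For almost every $x$, all trajectories from $x$ have initial velocity $\xi(x)=-\nabla\varphi(x)$ and length $\ell(x)=|\xi(x)|$ (Lemma A.1). Let $r(x)$ be the distance they travel to their first cone point, with $r(x)=\ell(x)$ if there is none. The *branching set* is $B=\{r<\ell\}$, and the *free set* is $F=\{r=\ell\}$.

The *branching mass* is $\mathfrak b=\mu(B)$. It is the probability of passing through a saddle under any optimal plan, so it does not depend on the potentials.

### 2.2 The Riemannian Entropic Map on a Mesh

Draw $n$ iid samples from each measure, and let $\hat g$ be the target potential of the empirical entropic problem with regularization $\varepsilon_n$. The estimator of [8] is
$$\hat T_n(x)=\exp_x\hat v_n(x),\qquad \hat v_n(x)=\sum_j\hat w_j(x)\log_xY_j,\qquad \hat w_j(x)\propto e^{(\hat g(Y_j)-c(x,Y_j))/\varepsilon_n}.$$
Here $\log_xy$ is the initial velocity of a shortest path, and $\exp_xv$ is the endpoint of the straight line with velocity $v$. A line that hits a cone point exactly is continued as a limit of parallel lines on its left or on its right.

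### 2.3 Related Work

**Entropic estimation.** The estimator extends that of Pooladian and Niles-Weed [15]. Kato and Wang [10] recently obtained the Euclidean rate $n^{-2/d}$ in dimension $d>4$ for smooth, strongly convex potentials. In these results the exponential map is smooth.

**Geodesics and transport on meshes.** The failure of the polyhedral exponential map behind a saddle is classical [13, 14]. Shortest paths nevertheless converge when the mesh metrics do [9], and numerical schemes for displacement interpolation on meshes are available [11].

**Branching in optimal transport.** Bertrand [1] proves the Brenier–McCann theorem on Alexandrov spaces, which include meshes without saddles. Cardaliaguet and Jimenez [2] study merging trajectories around a fixed obstacle. Stability of lower curvature bounds [17, Chapter 29] implies that fine meshes of a negatively curved surface must contain saddles. That does not determine how much mass a given transport sends through them, and we know of no earlier bound on this quantity. Our exchange lemma is a variant of the Monge–Mather shortening principle [17, Chapter 8], close to Cavalletti's decomposition by level sets of the potential [4]. The sharpness proof adapts the anisotropic limit of [3].

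## 3 Branching under Mesh Refinement

### 3.1 The estimator fails exactly on the branching mass

**Theorem 3.1 (Fixed mesh).** *Let $\mu,\nu$ have compactly supported densities on a mesh, and let $\varepsilon_n\to0$. There is a deterministic function $\eta$, positive almost everywhere on $B$, such that almost surely:*

1. *$\operatorname{dist}(\hat T_n(x),\Gamma(x))\to0$ in $\mu$-measure on $F$;*
2. *$\mu\{x\in B:\operatorname{dist}(\hat T_n(x),\Gamma(x))\le\eta(x)/2\}\to0$.*

*Moreover, for every optimal map $T$,*
$$\liminf_{n\to\infty}\mathbb E\int d^2(\hat T_n,T)\,d\mu\ \ge\ \int_B\eta^2\,d\mu. \tag{3.1}$$

The proof is in Appendix A. On $B$ the estimator stays away from *all* optimal partners, so the failure cannot be repaired by choosing a different optimal map as the estimand.

### 3.2 Every nontrivial transport in negative curvature branches

**Assumption 3.2 (Geometry).** $(M,g)$ is a complete connected smooth surface. The measures $\mu,\nu$ have densities and are supported in a compact geodesically convex set $\Omega$, and $d_g^2$ is smooth near $\Omega\times\Omega$.

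Let $T_0$ be the optimal map on $M$ and $\ell(x)=d_g(x,T_0(x))$. We identify each mesh with $M$ by a homeomorphism that is a diffeomorphism on every closed triangle. The measures stay fixed, and quantities computed in the mesh metric $g_h$ carry the subscript $h$.

A sequence of meshes is *convergent* if $g_h\to g$ uniformly on compact sets. It is *second-order* if every compact set meets $O(h^{-2})$ triangles, with edges of length $O(h)$, and on these triangles
$$|g_h-g|+h|\nabla g_h|=O(h^2).$$
The standard examples are shape-regular, quasi-uniform inscribed triangulations, and geodesic triangulations of the same kind with each triangle flattened [6, 7].

Second-order meshes have $\kappa_p=O(h^2)$ locally. Hence the saddles within distance $\operatorname{diam}\Omega$ of $\Omega$ have total excess $\sum\kappa_p\le\mathcal K$, for a constant $\mathcal K$.

**Theorem 3.3 (Persistence of branching).** *Under Assumption 3.2, suppose that the Gauss curvature is at most $-k<0$ on $\Omega$ and that $\rho_0\le\bar\rho$. Along every second-order sequence of meshes,*
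$$\frac1C\Big(\int\ell\,d\mu\Big)^2\le\liminf_{h\to0}\mathfrak b_h\le\limsup_{h\to0}\mathfrak b_h\le\frac{\bar\rho\,\mathcal K}2\,\|\ell\|_{L^\infty(\mu)}^2,$$
*where $C$ depends only on $k$, $\operatorname{diam}\Omega$ and $\bar\rho\,\mathcal K$.*

**Corollary 3.4 (Risk floor).** *If also $\mu\ne\nu$, the right side of (3.1) is positive for all small $h$. Suppose further that $\rho_1$ is bounded, the meshes are simply connected, and all cone points are saddles. Then it is at least $h^4/C'$, with $C'$ independent of $h$.*

The proofs are in Appendices B.2 and B.3. In negative curvature, the corollary covers every pair of distinct measures allowed by the statistical theorem of [8].

### 3.3 A bound that is independent of the mesh

For regular maps we obtain an explicit bound that needs no rate of convergence and no control of the total curvature of the meshes.

**Assumption 3.5 (Regularity).** There are open sets $U,U'\subset\Omega$, of full $\mu$- and $\nu$-measure, on which $\rho_0$ and $\rho_1$ respectively are continuous and positive. The map $T_0:U\to U'$ is a $C^1$ diffeomorphism.

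Fix $x\in U$ with $\ell(x)>0$. Along its trajectory, use a parallel orthonormal frame whose first vector is tangent. Put
$$\lambda=(DT_0)_{22},\qquad \lambda'=\big((DT_0)^{-1}\big)_{22}.$$
Both are positive and $\lambda\lambda'\ge1$. Equality holds exactly when $DT_0$ is diagonal in this frame, in which case we say there is *no shear*.

Let $\alpha,\beta$ be the scalar normal Jacobi fields with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$. Define
$$p_t=\alpha(t)+\lambda\beta(t),\qquad q_t=\beta(t)+\lambda'\alpha(t),\qquad \Theta(x)=\inf_{0<t<1}\Big(\frac{1-t}{p_t}+\frac t{q_t}\Big)^{-1}.$$
Set $\Theta=1$ where $\ell=0$.

**Theorem 3.6 (Free mass).** *Under Assumptions 3.2 and 3.5, every convergent sequence of meshes satisfies*
$$\limsup_{h\to0}\mu(E\cap F_h)\le\int_E\Theta\,d\mu$$
*for every Borel set $E$. If the curvature is at most $-1$ on $\Omega$, then wherever $\ell>0$,*
$$\Theta\le\frac{1+\sqrt{\lambda\lambda'}}2\,\operatorname{sech}\frac\ell2. \tag{3.2}$$

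The proof is in Appendix B.4. It moves every particle the same *distance* along its trajectory, first from the source and then from the target. Both operations are injective on the free mass, and their flat Jacobians cannot both be small.

## 4 Results in the Hyperbolic Plane

Write the hyperbolic plane as $\mathbb R^2$ with $g=ds^2+f(s)^2d\vartheta^2$ and $f=\cosh$. Let $m_0,m_1$ be probability measures with continuous positive densities on compact intervals, and set
$$\mu=m_0\otimes\mathrm{Unif}[0,1],\qquad \nu=m_1\otimes\mathrm{Unif}[0,1]. \tag{4.1}$$
Since $s$ is 1-Lipschitz, $T_0(s,\vartheta)=(\tau(s),\vartheta)$, where $\tau$ is the increasing map from $m_0$ to $m_1$. There is no shear. With $s_t=(1-t)s+t\tau(s)$, we have $p_t=f(s_t)/f(s_0)$ and $q_t=f(s_t)/f(s_1)$, so
$$\Theta=\min_{0\le t\le1}\frac{f(s_t)}{(1-t)f(s_0)+tf(s_1)}.$$

**Theorem 4.1 (Sharpness).** *There is a convergent sequence of meshes of the hyperbolic plane such that $1-\mathfrak b_h\to\int\Theta\,d\mu$ for every pair (4.1).*

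For these pairs, the smallest limiting branching mass over all convergent meshes is thus exactly $1-\int\Theta\,d\mu$. As $m_0,m_1$ concentrate at $\mp\ell/2$, it tends to $1-\operatorname{sech}(\ell/2)$:

| Distance $\ell$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Least branching mass | 3.0% | 11.3% | 35.2% | 73.4% | 96.3% |

Over long distances, the interpolant itself becomes singular.

**Proposition 4.2 (Singular midpoints).** *In (4.1), let $m_0,m_1$ be supported on $[-R-1,-R]$ and $[R,R+1]$, with $R>1$. Along every convergent sequence of meshes, every McCann midpoint puts mass at least $1-11Re^{-R}-o(1)$ on a countable union of line segments.*

A bi-Lipschitz flow preserves absolute continuity. Its image of $\mu$ is therefore at least this far from the midpoint in total variation. Both results are proved in Appendix C.

## 5 Discussion

The consistency of the lift-average-retract estimator extends to meshes without saddles. In negative curvature it fails on a fraction of the mass that refinement does not remove.

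Our bounds count the mass affected, and the distance by which the estimator misses may be small: the floor we prove for the squared error is of order $h^4$. The results concern the exact polyhedral distance. The mesh experiment in [8] uses a spectral distance and samples from the plan, so they do not apply to it. Smooth costs face a separate obstruction, since Monge maps can fail to exist for them on closed manifolds [12]. We do not know whether the shear factor in (3.2) is needed in the bound on the free mass.

## Appendix A. Optimal transport on a fixed mesh

### A.1 Geometric ingredients

Matrices are written in the frame $(e,e^\perp)$, where $e=\xi/\ell$. We set $\ell/r=1$ on $F$. Primes on $A$ and $r$ refer to the reversed problem, from $\nu$ to $\mu$.

The gradient of a semiconcave function is differentiable almost everywhere, by Alexandrov's theorem. Off a null set it is therefore Lipschitz on countably many pieces, so the area formula applies to the maps below [16, 3.1.8 and 3.2.5].

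**Lemma A.1 (Local structure).** *The potential $\varphi$ is locally semiconcave on $S\setminus V$. Where it is differentiable, every trajectory has initial velocity $-\nabla\varphi$. Almost everywhere,*
$$A:=\operatorname{diag}(1,\ell/r)-\nabla^2\varphi\ \ge0.$$
*Off a $\mu$-null set, each $x\in F$ has a unique partner $T(x)$. The map $T$ is injective, it sends $\mu|_F$ to a restriction of $\nu$, and*
$$\det A=\frac{\rho_0}{\rho_1\circ T},\qquad A'\circ T=A^{-1}. \tag{A.1}$$

*Proof.* Take a trajectory of length $\ell$ from $x\notin V$ to $y$. Let $z$ be its point at distance $a$, chosen so that the piece from $x$ to $z$ avoids $V$. Unfold a neighbourhood of this piece into the plane. For $\tilde x$ near $x$,
$$\varphi(\tilde x)\le\tfrac12\big(|\tilde x-z|+\ell-a\big)^2-\psi(y),$$
with equality at $x$. At $x$, the gradient of the right side is minus the initial velocity, and its Hessian is $\operatorname{diag}(1,\ell/a)$, or the identity if $\ell=0$. Locally we can take $a=\min(\ell,a_0)$ for a fixed $a_0>0$. This gives semiconcavity and the velocity claim. Letting $a\uparrow r$ gives $A\ge0$.

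A free point has only one trajectory. Since $\nu$ has a density, for $\mu$-almost every free $x$ the endpoint $T(x)$ lies off $V$, and $\psi$ is twice differentiable there. The velocity claim for the reversed problem then shows that $x$ is the only partner of $T(x)$. So $T$ is injective, and $\mu(E)=\nu(T(E))$ for Borel sets $E$ of such points.

In unfolded coordinates, $T=\mathrm{id}-\nabla\varphi$ has derivative $A$. The area formula and the chain rule give (A.1). ∎

Let $P_a(x)$ be the point at distance $a$ along the trajectories from $x$, defined when $r(x)>a$. For a saddle $p$, let $I_{p,a}$ be the set of entry directions at $p$ of the points $x\in B$ whose first saddle is $p$ and for which $r(x)=a$.

**Lemma A.2 (Exchange).**

*(a) For Borel $E\subset\{r>a\}$,*
$$\int_E\Big(1-\frac ar+\frac a\ell A_{22}\Big)\,d\mathrm{area}\le\mathrm{area}(P_a(E)).$$

*(b) Suppose a trajectory meets its first saddle $p$ after distance $a$ and exits in direction $w$. Then $I_{p,a}$ lies in the arc of length $\kappa_p$ formed by the directions at angle at least $\pi$ from $w$. Consequently,*
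$$\mathrm{area}\{x\in B:\text{the first saddle is }p,\ r(x)\le a\}\le\kappa_pa^2/2. \tag{A.2}$$

*Proof.* Suppose trajectories from $x$ to $y$ and from $\tilde x$ to $\tilde y$, of lengths $\ell$ and $\tilde\ell$, reach the same point $z$ after the same distance $a$. Exchanging their tails gives $d(\tilde x,y)\le\ell$ and $d(x,\tilde y)\le\tilde\ell$. On the other hand,
$$\tfrac12(\ell^2+\tilde\ell^2)=\varphi(x)+\psi(y)+\varphi(\tilde x)+\psi(\tilde y)\le c(\tilde x,y)+c(x,\tilde y).$$
Both exchanged paths are therefore shortest paths.

In case (a), $z\notin V$, so these paths have no corner at $z$. The incoming directions agree, and tracing them back gives $x=\tilde x$. Thus $P_a$ is injective. In unfolded coordinates $P_a=\mathrm{id}+ae$, whose Jacobian is
$$1+\frac a\ell(D\xi)_{22}=1-\frac ar+\frac a\ell A_{22}.$$
The area formula gives (a).

In case (b), $z=p$, and the angle condition for shortest paths gives the inclusion. Straight lines issuing from $p$ have polar area element $a\,da\,d\omega$, which gives (A.2). ∎

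### A.2 Proof of Theorem 3.1

**The average converges.** Work on the almost sure event that both empirical measures converge weakly. Extend the entropic potentials by their soft $c$-transforms and normalize them. They are equi-Lipschitz on compact sets, so every subsequence has a further subsequence converging locally uniformly to a pair $(\tilde\varphi,\tilde\psi)$.

Each ball centred in $Y$ eventually has empirical mass bounded below. The Laplace principle therefore gives $\tilde\varphi(x)=\min_Y\{c(x,\cdot)-\tilde\psi\}$. The entropic dual value is at least the unregularized empirical cost, which converges to the optimal cost. So the limit pair is optimal. By Lemma A.1, $-\nabla\tilde\varphi=\xi$ holds $\mu$-almost everywhere.

At such a point $x$, the weights $\hat w_j(x)$ concentrate near the minimizers of $c(x,\cdot)-\tilde\psi$. If $y_j$ tends to a minimizer, then $\log_xy_j\to\xi(x)$, because limits of shortest paths are shortest paths. Hence $\hat v_n(x)\to\xi(x)$ along the subsequence. It follows that $\hat v_n\to\xi$ in $\mu$-measure along the whole sequence.

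For $\mu$-almost every free $x$, the map $\exp_x$ is continuous at $\xi(x)$. This proves the first claim.

**The retraction misses.** For $x\in B$, let $L(x)$ be the compact set of limits of $\exp_xv_j$ with $v_j\to\xi(x)$. Put $\eta(x)=\operatorname{dist}(L(x),\Gamma(x))$, and suppose $\eta(x)=0$.

The corresponding lines have a subsequence converging to a path of length at most $\ell(x)$ from $x$ to a partner. That path is a trajectory. At its first saddle $p$, it makes an angle of exactly $\pi$ on one side, since it is a limit of lines passing on that side.

By Lemma A.2(b), $I_{p,r(x)}$ lies in a proper arc having the entry direction of $x$ as an endpoint. This direction is thus isolated on one side in $I_{p,r(x)}$. Each $I_{p,a}$ has only countably many such directions. In polar coordinates at $p$, the corresponding points $x$ form a null set. So $\eta>0$ almost everywhere on $B$.

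Whenever $\hat v_n(x)\to\xi(x)$ along a subsequence, the lower limit of $\operatorname{dist}(\hat T_n(x),\Gamma(x))$ along it is at least $\eta(x)$. This proves the second claim, and Fatou's lemma gives (3.1). ∎

## Appendix B. Passing to the smooth limit

### B.1 Convergence of trajectories

Along convergent meshes, distances and area elements converge locally uniformly. The normalized potentials are locally equi-Lipschitz. After passing to a subsequence, they converge to optimal potentials $(\varphi,\psi)$ on $M$.

If $\varphi$ is differentiable at $x$, there is exactly one smooth trajectory from $x$. By Arzelà–Ascoli, any mesh trajectories from points $x_h\to x$ converge to it uniformly. This has two consequences.

First, $|\nabla\varphi_h|=\ell_h\to|\nabla\varphi|$ almost everywhere. Together with weak convergence, this gives $\nabla\varphi_h\to\nabla\varphi$ in $L^2_{\rm loc}$.

Second, under Assumption 3.5, $\varphi$ is $C^2$ on $U$. Trajectories and their lengths then converge uniformly over compact subsets of $U$.

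It suffices to prove each asymptotic bound along such a subsequence.

### B.2 Proof of Theorem 3.3

**The first saddle is rarely close.** By (A.2), for all $a>0$,
$$\mu\{x\in B_h:r_h\le a\}\le\min\{\mathfrak b_h,\ m_ha^2\},\qquad m_h=\tfrac12\bar\rho\,\mathcal K+o(1).$$
Since $\ell_h\to\ell$ almost everywhere, this gives the upper bound in the theorem. Integrating against $a^{-2}da$ gives
$$\int_{B_h}\frac{d\mu}{r_h}\le2\sqrt{m_h\mathfrak b_h}. \tag{B.1}$$
By (A.2) again, the functions $1_{B_h}/r_h$ are locally uniformly integrable with respect to area. Pass to a subsequence along which $1_{B_h}\rightharpoonup b$ weak-\* in $L^\infty$ and $1_{B_h}/r_h\rightharpoonup w$ weakly in $L^1_{\rm loc}$.

**The Hessians pass to the limit.** Fix a chart of $M$, a constant vector $v$ and a test function $\chi\ge0$. Almost every line parallel to $v$ avoids the vertices and crosses the edges transversally. The number of crossings, integrated over the lines, is $O(1/h)$, because the edges have total length $O(1/h)$.

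Inside a triangle, the restriction of $\varphi_h$ to such a line is semiconcave. At a crossing, the two one-sided differentials of a flat chart preserve orientation, agree along the edge, and are $O(h^2)$-close to $g$-isometries. They therefore differ by $O(h^2)$. Since $\varphi_h$ is Lipschitz and semiconcave in the flat chart, its derivative along the line jumps upward by at most $O(h^2)$.

Let $\nabla_h^2\varphi_h$ be the pointwise Hessian for $g_h$. Integrate over the lines, and use the uniform convergence of the Christoffel symbols on the triangles. The jumps contribute $O(h)$, so
$$\limsup_{h\to0}\int-\chi\,\nabla_h^2\varphi_h(v,v)\,dx\le-\langle D^2\varphi(v,v),\chi\rangle,$$
where $D^2\varphi$ is the distributional covariant Hessian.

Next,
$$\operatorname{diag}(1,\ell_h/r_h)\le g_h+\frac{1_{B_h}}{r_h}\,\ell_h\,e_h^\perp\otimes e_h^\perp.$$
The factor $\ell_he_h^\perp\otimes e_h^\perp$ is bounded and converges in measure by B.1. The right side thus converges weakly to $\operatorname{diag}(1,1+\ell w)$. Writing a constant positive definite tensor $Q$ as a sum of terms $v\otimes v$, we obtain
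$$\limsup_{h\to0}\int\chi\,Q:A_h\,dx\le\int\chi\,Q:\operatorname{diag}(1,1+\ell w)\,dx-\langle Q:D^2\varphi,\chi\rangle. \tag{B.2}$$

**The free mass bounds the left side from below.** Put $\mathcal D=\rho_0/(\rho_1\circ T_0)$. The partners $T_h(x)$ approach $T_0(x)$, and $(T_h)_\#(\mu|_{F_h})\le\nu$. Lusin's theorem for $\rho_1$ and (A.1) then give $1_{F_h}(\det A_h-\mathcal D)\to0$ in $\mu$-measure.

Apply $Q:A_h\ge2\sqrt{\det Q\det A_h}$ on $F_h\cap\{\rho_0>0\}$, with determinants taken in orthonormal frames, and use $A_h\ge0$ elsewhere. Truncate $\det A_h$, pass to the limit, and then remove the truncation. Comparing absolutely continuous parts in (B.2) gives, $\mu$-almost everywhere,
$$2(1-b)\sqrt{\mathcal D\det Q}\le Q:\big(\operatorname{diag}(1,1+\ell w)-\nabla^2\varphi\big). \tag{B.3}$$
Using a countable dense set of tensors, we may take the null set independent of $Q$.

**Comparison with the smooth Jacobian equation.** We use [5, Theorem 4.2]. For compactly supported densities, at $\mu$-almost every $x$, the matrix
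$$A_0=\nabla_x^2c(x,T_0x)-\nabla^2\varphi(x)$$
is positive definite and $J\det A_0=\mathcal D$. Here $J$ is the Jacobian of $\exp_x$ at $-\nabla\varphi(x)$.

On a surface, $\nabla_x^2c=\operatorname{diag}(1,H)$. Comparison with constant curvature gives
$$J\ge\frac{\sinh(\sqrt k\,\ell)}{\sqrt k\,\ell},\qquad H\ge\sqrt k\,\ell\coth(\sqrt k\,\ell).$$
Hence $1-J^{-1/2}\ge c_0\ell^2$ and $H-1\ge c_0\ell^2$, for some $c_0=c_0(k,\operatorname{diam}\Omega)>0$.

At a point with $\ell>0$ there are two cases.

- If $1+\ell w>H$, then $w\ge c_0\ell$.
- Otherwise, the right side of (B.3) is at most $Q:A_0$. Taking $Q=A_0^{-1}$ gives $(1-b)\sqrt J\le1$, so $b\ge c_0\ell^2$.

In both cases $\ell\le\sqrt{b/c_0}+w/c_0$. Let $\mathfrak b_\infty=\int b\,d\mu$ be the limit of $\mathfrak b_h$ along our subsequence. Jensen's inequality and (B.1) give
$$\int\ell\,d\mu\le\Big(c_0^{-1/2}+c_0^{-1}\sqrt{2\bar\rho\,\mathcal K}\Big)\sqrt{\mathfrak b_\infty}.\qquad∎$$

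### B.3 Proof of Corollary 3.4

If $\mu\ne\nu$, Theorem 3.3 gives $\mathfrak b_h\ge b_0>0$ for small $h$. This proves the first claim.

Under the further hypotheses, the meshes are CAT(0), and the relevant excesses are less than $\pi$ for small $h$. We discard two parts of $B_h$.

- By (A.2) for the reversed problem, there is a fixed $a_0>0$ such that the points with $\ell_h-r_h\le a_0$ have mass at most $b_0/4$.
- The points whose entry direction is within $\zeta$ of either extreme of its set $I_{p,a}$ have mass $O(\zeta h^{-2})$, by polar coordinates. This is at most $b_0/4$ if $\zeta$ is a small multiple of $h^2$.

For a remaining point $x$, apply Lemma A.2(b) to entry directions on both sides of its own. Every trajectory from $x$ then exits $p$ at angle at least $\zeta$ from both straight continuations.

In a CAT(0) space, straight lines and their limits are shortest paths. Angle comparison therefore gives $\eta(x)\ge2a_0\sin(\zeta/2)$ on a set of mass at least $b_0/2$. ∎

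### B.4 Proof of Theorem 3.6

**Smooth Jacobians.** Differentiating $\nabla\varphi(x)=\nabla_xc(x,T_0x)$ gives $DT_0=\operatorname{diag}(1,J)A_0$, with $A_0$ symmetric and positive definite. Hence $\lambda,\lambda'>0$, and
$$\lambda\lambda'=\frac{(A_0)_{11}(A_0)_{22}}{\det A_0}\ge1,$$
with equality exactly when $A_0$ is diagonal.

Fix $x_0\in U$ with $\ell(x_0)>0$ and $t\in(0,1)$, and put $a=t\ell(x_0)$. Let $P_a$ move each point a distance $a$ along its smooth trajectory. By the first variation formula, $DP_a$ preserves the tangential component of a vector. It sends the unit normal to a vector with normal component $\alpha(t)+\lambda\beta(t)$. Its Jacobian at $x_0$ is therefore $p_t$. Likewise, moving back a distance $(1-t)\ell(x_0)$ from the target has Jacobian $q_t$.

**Two area inequalities.** Let $E$ be the closed ball of radius $\delta$ about $x_0$. Below, $o(1)$ denotes a quantity that vanishes when $h\to0$ and then $\delta\to0$.

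By B.1, the image of $E\cap\{r_h>a\}$ under the mesh version of $P_a$ lies in shrinking neighbourhoods of the compact set $P_a(E)$. Lemma A.2(a) and the continuity of $\rho_0$ give
$$\int_{E\cap\{r_h>a\}}\Big(1-\frac a{r_h}+\frac a{\ell_h}(A_h)_{22}\Big)d\mu\le(p_t+o(1))\,\mu(E). \tag{B.4}$$
Put $\lambda_h=(A_h)_{22}$. On $E\cap F_h$ we have $r_h=\ell_h$ and $a/\ell_h=t+o(1)$. So
$$\int_{E\cap F_h}(1-t+t\lambda_h)\,d\mu\le(p_t+o(1))\,\mu(E).$$

Apply the same argument to the reversed problem on $T_h(E\cap F_h)$. This set lies in shrinking neighbourhoods of $T_0(E)$, and $\nu(T_0(E))=\mu(E)$. By (A.1) and the inequality $(A_h^{-1})_{22}\ge1/\lambda_h$,
$$\int_{E\cap F_h}\Big(t+\frac{1-t}{\lambda_h}\Big)d\mu\le(q_t+o(1))\,\mu(E).$$

**Combining them.** Let $\theta_h=\mu(E\cap F_h)/\mu(E)$. If $\theta_h>0$, let $\bar\lambda$ be the $\mu$-mean of $\lambda_h$ on $E\cap F_h$. Jensen's inequality gives
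$$\theta_h(1-t+t\bar\lambda)\le p_t+o(1),\qquad\theta_h\Big(t+\frac{1-t}{\bar\lambda}\Big)\le q_t+o(1).$$
Since
$$\frac{1-t}{1-t+t\bar\lambda}+\frac t{t+(1-t)/\bar\lambda}=1,$$
we conclude that
$$\theta_h\Big(\frac{1-t}{p_t}+\frac t{q_t}\Big)\le1+o(1).$$
By Lebesgue differentiation, every weak-\* limit of $1_{F_h}$ is at most $\Theta$, $\mu$-almost everywhere. This is the first claim.

If the curvature is at most $-1$, Sturm comparison gives $\alpha(\frac12),\beta(\frac12)\le\frac12\operatorname{sech}(\ell/2)$. Taking $t=\frac12$ and using $\lambda\lambda'\ge1$,
$$\frac1\Theta\ge\cosh\frac\ell2\,\Big(\frac1{1+\lambda}+\frac1{1+\lambda'}\Big)\ge\frac{2\cosh(\ell/2)}{1+\sqrt{\lambda\lambda'}}.\qquad∎$$

## Appendix C. The hyperbolic examples

### C.1 Proof of Theorem 4.1

**The meshes.** Let $1/h$ be an integer, and let $f_h$ interpolate $f$ linearly on $h\mathbb Z$. On the strip $jh\le\vartheta\le(j+1)h$, write $\vartheta=(j+\frac12)h+(-1)^jhu$ with $|u|\le\frac12$. Identify the strip with a planar region $R_h$ by
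$$(s,u)\mapsto(s,\,huf_h(s)).$$
The region $R_h$ is a union of trapezoids, which we cut into triangles. Gluing the strips gives a mesh whose cone points lie on their boundaries. Its metric is $g_h=ds^2+(f_h\,d\vartheta\pm huf_h'\,ds)^2$, which converges locally uniformly to $g$.

Folding all strips onto $R_h$ preserves the lengths of paths. An optimal plan $\pi_h$ in $R_h$, copied to each strip over $[0,1]$, is therefore optimal on the mesh. In the coordinates $(s,u)$, its marginals are $m_i\otimes\mathrm{Unif}[-\frac12,\frac12]$.

**The transverse cost.** Write the cost in $R_h$ between $(s_0,u_0)$ and $(s_1,u_1)$ as $\frac12(s_1-s_0)^2+h^2G_h$. Minimizing energy over paths $(s(t),hy(t))$ gives
$$G_h=\min\Big\{\frac1{2h^2}\int_0^1(\dot s-s_1+s_0)^2dt+\frac12\int_0^1\dot y^2dt\Big\},$$
subject to the endpoint conditions and $|y|\le f_h(s)/2$. With $s_t=(1-t)s_0+ts_1$, define
$$G=\min\Big\{\frac12\int_0^1\dot y^2dt:\ y(0)=u_0f(s_0),\ y(1)=u_1f(s_1),\ |y(t)|\le\tfrac12f(s_t)\Big\}.$$

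Then $G_h\to G$ along every convergent sequence of arguments. For the lower bound, bounded $G_h$ forces $s(t)\to s_t$ uniformly, and the energy is lower semicontinuous. For the upper bound, write a minimizer for $G$ as $u(t)f(s_t)$. Adjust the endpoints of $u$ by an affine function, truncate to $[-\frac12,\frac12]$, and replace $f$ by $f_h$. It follows that $G$ is continuous and the convergence is uniform on compact sets.

Let $\pi^*$ be the plan $(s,u)\mapsto(\tau(s),u)$. It minimizes the longitudinal cost $\frac12(s_1-s_0)^2$, so $\int G_h\,d\pi_h\le\int G_h\,d\pi^*$. Any weak limit $\pi$ of $\pi_h$ thus satisfies
$$s_1=\tau(s_0)\ \text{ almost surely},\qquad\int G\,d\pi\le\int G\,d\pi^*. \tag{C.1}$$
Given $s_0$, both $u_0$ and $u_1$ are uniform under $\pi$, because $\tau$ is injective.

**The middle of each strip is free.** Fix $s_0$ and $s_1=\tau(s_0)$. Taking the minimum and maximum of two admissible paths shows that $G$ is submodular in $(u_0,u_1)$. So the identity coupling is optimal for $G$. By (C.1), so is the conditional coupling of $\pi$, for almost every $s_0$. The union of their supports is therefore cyclically monotone.

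Suppose $(u_0,u_1)$ lies in this union, with $|u_0|<\Theta/2$ and $u_1>u_0$. Choose $u$ with $u_0<u<\min(u_1,\Theta/2)$. By the formula for $\Theta$, the minimizer from $u$ to $u$ is a straight line strictly inside the constraint.

The minimizer from $u_0$ to $u_1$ must meet this line, and it is affine near any meeting point. The slopes there differ, since otherwise the two paths would agree on all of $[0,1]$. Their minimum and maximum thus have corners at an unconstrained point and are not minimizers. Hence
$$G(u_0,u)+G(u,u_1)<G(u_0,u_1)+G(u,u),$$
which contradicts cyclical monotonicity. The case $u_1<u_0$ is symmetric. So $u_1=u_0$ whenever $|u_0|<\Theta/2$.

Consequently $\pi$ gives mass at least $\int\Theta\,d\mu$ to the open set on which
$$|(1-t)u_0f(s_0)+tu_1f(s_1)|<\tfrac12f(s_t)\quad\text{for all }t\in[0,1].$$
On compact subsets of this set, the straight segment lies in the interior of $R_h$ for small $h$, so its source is free. The portmanteau theorem gives $\liminf(1-\mathfrak b_h)\ge\int\Theta\,d\mu$. Theorem 3.6 gives the reverse inequality. ∎

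### C.2 Proof of Proposition 4.2

Every McCann midpoint is the law at time $\frac12$ of a random trajectory [17, Corollary 7.22]. If the trajectory meets a saddle both before and after that time, its midpoint lies on a straight segment between two saddles. There are countably many such segments. The remaining mass is at most
$$\mu\{r_h\ge\ell_h/2\}+\nu\{r_h'\ge\ell_h/2\},$$
where in the second term $\ell_h$ is the length of the reversed trajectory.

Apply (B.4) with $a=R-1$. Since $\ell_h\ge2R-o(1)$, its integrand is at least $1/R-o(1)$ on $\{r_h\ge\ell_h/2\}$. For $s\in[-R-1,-R]$, the smooth Jacobian is
$$\frac{\cosh(s+a)}{\cosh s}\le2e^{1-R}.$$
Lebesgue differentiation gives $\limsup\mu\{r_h\ge\ell_h/2\}\le2Re^{1-R}$. The same bound holds for the reversed problem. Their sum is less than $11Re^{-R}$. ∎
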